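# Undecidability of μ-Synthesis and of Neural Network Controller Synthesis with Dynamic Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the multiplier describing the plant uncertainty is fixed, a controller with a closed-loop dissipativity certificate can be found by convex optimization, even if the controller is a neural network. This paper shows that the problem becomes undecidable when a dynamic multiplier of unrestricted order is sought together with the controller. The result holds for stable linear time-invariant (LTI) plants with rational data, one repeated scalar LTI uncertainty, and a strict $L_2$ gain bound. For the same plants, no algorithm decides whether any finite-dimensional LTI controller achieves robust performance, which is the μ-synthesis problem with two blocks. Robust performance synthesis is also undecidable when the uncertainty is one repeated real parameter. First, the gain–phase relation of a stable transfer function is used to encode integers. Second, Diophantine equations are expressed as finitely many closed-loop norm bounds. Finally, these bounds are merged into one uncertain plant. It follows that the required controller and multiplier orders have no computable bound.

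## 1 Introduction

A standard way to guarantee the performance of an uncertain feedback system is to describe the uncertainty by an integral quadratic constraint (IQC) and certify dissipativity with a linear matrix inequality (LMI) (Megretski and Rantzer, 1997). For a fixed IQC multiplier, a change of variables makes the search for an LTI controller convex (Scherer et al., 1997). Junnarkar et al. (2024) show that it remains convex for recurrent implicit neural network controllers, and they allow dynamic multipliers. Their theorem treats the multiplier of the activation functions as a decision variable, but takes the multiplier of the plant uncertainty as given. A poor choice of the latter can make an achievable specification appear infeasible, so one would like to search over it as well.

One line of work addresses this search with algorithms. For LTI uncertainty it is the scaled form of μ-synthesis, which is approached in practice by alternating between the controller and the multiplier (Doyle, 1985; Veenman and Scherer, 2014). The alternation may fail on feasible problems. Exact methods are known for special structures. Rantzer and Megretski (1994) give a convex parameterization for rank-one uncertainty, and Qiu (2026) gives a decision procedure for stabilizing a segment of plants with affine coprime factors.

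A second line of work establishes computational limits; see Blondel and Tsitsiklis (2000a) for a survey. Computing μ is NP-hard (Braatz et al., 1994; Toker and Özbay, 1998), and there are recent hardness results for static output feedback (Ahmadi et al., 2026; Liu, 2026). These problems have finitely many real unknowns, so they are decidable (Tarski, 1951). That argument does not cover synthesis with controllers and multipliers of unrestricted order.

In this paper, we prove that no algorithm solves the joint synthesis problem. Given a polynomial with integer coefficients, we construct a stable plant with one repeated scalar LTI uncertainty. If the polynomial has an integer zero, some controller and dynamic multiplier certify an $L_2$ gain below one. If it does not, no finite-dimensional LTI controller achieves that gain robustly, and no neural network controller satisfies the strict certificate. Undecidability then follows from the negative solution of Hilbert's tenth problem. The result concerns exact feasibility. We do not show that the optimal gain is impossible to approximate to a given tolerance.

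The closest earlier result is that of Blondel and Gevers (1993), who use an extremal problem from function theory to show that simultaneous stabilizability of three plants is *rationally* undecidable. Their result excludes tests made of finitely many arithmetic operations and sign checks, whereas ours excludes all algorithms. Compared to the undecidability theorem of Blondel and Tsitsiklis (2000b) for switched systems, our uncertainty is time-invariant, and the difficulty lies in synthesis instead of analysis. Two ingredients of the proof are classical. Encoding integers with a periodic function and a variable tolerance goes back to Richardson (1968). Outer functions with two-valued modulus are the auxiliary functions of Carleman's recovery formula (see Partington, 1997).

The paper is organized as follows. Section 2 gives the plant and controller models and states the synthesis problems. Section 3 encodes Diophantine equations with stable transfer functions. Section 4 converts this encoding into a control problem and proves the main theorem. Section 5 derives consequences for robust stabilization and for controller order.

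### 1.1 Notation

We write $\mathcal R$ for the real-rational, proper, stable transfer functions, and $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm. We regard them as functions of $z=(1-s)/(1+s)$, so $\mathcal R$ consists of the real-rational functions with no pole in the closed unit disk. The unit circle is $\mathbb T$, and its two halves are $\mathbb T_\pm=\{z\in\mathbb T:\pm\operatorname{Re}z\ge0\}$. These correspond to the frequency bands $|\omega|\le1$ and $|\omega|\ge1$.

Integrals on $\mathbb T$ use normalized arc length, and $\|G\|_2^2=\int_{\mathbb T}|G|^2$. The Euclidean norm is $|\cdot|$, and $\mathbf 1_j$ is the unit vector with index $j$. For a polynomial $p$, $\|p\|$ is the sum of the absolute values of its coefficients.

## 2 Problem Setup

The plant is an LTI system in feedback with a repeated scalar uncertainty:

$$
\begin{bmatrix}\dot x_p\\ v\\ e\\ y\end{bmatrix}
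=\begin{bmatrix}A_p&B_{pw}&B_{pd}&B_{pu}\\ C_{pv}&D_{pvw}&D_{pvd}&D_{pvu}\\ C_{pe}&D_{pew}&D_{ped}&D_{peu}\\ C_{py}&D_{pyw}&D_{pyd}&0\end{bmatrix}
\begin{bmatrix}x_p\\ w\\ d\\ u\end{bmatrix},\qquad w=\delta v. \tag{1}
$$

Here $d$ is the disturbance, $e$ the performance output, $u$ the control input, and $y$ the measurement. The vectors $v$ and $w$ have equal dimension, and all matrix entries are rational. Unless stated otherwise, the scalar $\delta$ ranges over

$$\mathcal B=\{\delta\in\mathcal R:\|\delta\|_\infty\le1\}.$$

### 2.1 Neural Network Controller Model

We use the controller model of Junnarkar et al. (2024):

$$
\begin{bmatrix}\dot x_k\\ v_k\\ u\end{bmatrix}
=\begin{bmatrix}A_k&B_{kw}&B_{ky}\\ C_{kv}&D_{kvw}&D_{kvy}\\ C_{ku}&D_{kuw}&D_{kuy}\end{bmatrix}
\begin{bmatrix}x_k\\ w_k\\ y\end{bmatrix},\qquad w_k=\phi(v_k). \tag{2}
$$

The activation $\phi$ acts elementwise and lies in the sector $[0,1]$. The numbers of states and activations are arbitrary, and no structure is imposed on the matrices. With no activations, (2) is a general finite-dimensional LTI controller. Its *order* is the dimension of $x_k$.

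### 2.2 Dissipativity with Dynamic Multipliers

A *multiplier* is a square matrix $\Psi$ such that $\Psi$ and $\Psi^{-1}$ have entries in $\mathcal R$. Let $\tilde v=\Psi v$ and $\tilde w=\Psi w$. Since $\delta$ commutes with $\Psi$, every $\delta\in\mathcal B$ satisfies the IQC $\int_0^T(|\tilde v|^2-|\tilde w|^2)\,dt\ge0$ for all $T\geq 0$.

Let $x$ collect the states of the plant, the two filters, and the controller. Then $\dot x$, $\tilde v$, $v_k$, and $e$ are linear functions of $(x,\tilde w,w_k,d)$. The controller is *certified with* $\Psi$ if there are $P\succ0$ and diagonal $\Lambda\succ0$ such that

$$
2x^\top P\dot x+|\tilde v|^2-|\tilde w|^2+2w_k^\top\Lambda(v_k-w_k)<|d|^2-|e|^2 \tag{3}
$$

for all nonzero $(x,\tilde w,w_k,d)$. This is the strict form of the condition of Junnarkar et al. (2024) for the supply rate $|d|^2-|e|^2$.

### 2.3 Synthesis Problems

Each of the following problems takes the matrices in (1) as input.

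- **Problem A (joint synthesis).** Is some controller (2) certified with some multiplier $\Psi$?
- **Problem B (μ-synthesis).** Is there a finite-dimensional LTI controller such that, for every $\delta\in\mathcal B$, the loop is well-posed, is internally stable, and has $\mathcal H_\infty$ norm below one from $d$ to $e$?
- **Problem C (one real parameter).** The same question as Problem B, with $\delta$ a constant in $[-1,1]$.

The next lemma relates the first two problems. Part (b) is the known tightness of scalings for one repeated scalar block and one full block (Packard and Doyle, 1993). For an LTI controller, let $M$ be the closed-loop transfer matrix from $(w,d)$ to $(v,e)$.

**Lemma 1.**

*(a) If a controller (2) is certified, then an LTI controller of the same order solves Problem B.*

*(b) Suppose an LTI controller internally stabilizes (1) for $\delta=0$. Suppose also that, for every $z\in\mathbb T$ and every complex number $|\delta|\le1$, the matrix $I-\delta M_{vw}$ is invertible and $M_{ed}+\delta M_{ew}(I-\delta M_{vw})^{-1}M_{vd}$ has norm below one. Then the controller is certified with some multiplier.*

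**Proof.** For an LTI controller, the strict bounded real lemma (Zhou et al., 1996) says that (3) is feasible if and only if the loop with $\delta=0$ is internally stable and

$$
\|\operatorname{diag}(\Psi,I)\,M\operatorname{diag}(\Psi^{-1},I)\|_\infty<1. \tag{4}
$$

For (a), restrict (3) to $w_k=0$. This certifies the LTI controller $(A_k,B_{ky},C_{ku},D_{kuy})$, so (4) holds for it. Since $\delta$ commutes with $\Psi$, the small-gain theorem gives the claim.

For (b), fix $z\in\mathbb T$ and view $M(z)$ as a discrete-time realization in the variable $\delta$. The discrete-time bounded real lemma gives a Hermitian $X\succ0$ with

$$M(z)^*\operatorname{diag}(X,I)M(z)\prec\operatorname{diag}(X,I).$$

This condition is convex in $X$ and open in $(z,X)$, so a partition of unity yields a continuous solution $X(z)$. Averaging it with $\overline{X(\bar z)}$ and taking a Fejér mean gives a solution that is a trigonometric polynomial with real coefficients. Spectral factorization (Youla, 1961) gives $X=\Psi^*\Psi$ on $\mathbb T$ for a multiplier $\Psi$, and (4) follows. ∎

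## 3 Encoding Integers with Transfer Functions

In this section, we express the existence of an integer zero of a polynomial through strict inequalities on stable transfer functions. The mechanism is the gain–phase relation. If the log-gain of a minimum-phase function has a step of height proportional to $\nu$, then its phase at a fixed point is also proportional to $\nu$. Requiring this phase to vanish modulo $2\pi$ confines $\nu$ to a lattice.

### 3.1 A Single Integer

We say that $F\in\mathcal R$ *fits* the real numbers $(f,h,g,a^+,a^-)$ if

$$
\int_{\mathbb T_\pm}|F|^2<\frac{a^\pm}2,\qquad F(0)>f-h,\qquad \operatorname{Re}F(\mathrm i/2)>f-h,\qquad |F'(0)-g|<h. \tag{5}
$$

Define $\tau=\tfrac12\ln3$ and $\kappa=2\pi/\tau\approx11.44$. For real $\nu$, let $O_\nu(z)=e^{\nu\arctan z}$. The real part of $\arctan z$ is bounded in the disk and equals $\pm\pi/4$ almost everywhere on $\mathbb T_\pm$. Hence $O_\nu$ and $1/O_\nu$ are bounded analytic functions with real Taylor coefficients, and

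$$
|O_\nu|^2=e^{\pm\pi\nu/2}\ \text{a.e. on }\mathbb T_\pm,\qquad O_\nu(0)=1,\qquad O_\nu'(0)=\nu,\qquad O_\nu(\mathrm i/2)=e^{\mathrm i\tau\nu}. \tag{6}
$$

**Lemma 2.**

*(a) Suppose $F$ fits $(f,h,g,a^+,a^-)$, where $0<h\le f/2$ and $a^+a^-<f^4$. Then there is an integer $m$ with*

$$|g/f-\kappa m|\le14\,(h/f)^{1/4}\,(1+|g|/f).$$

*(b) For every integer $m$ and every $h>0$, there are $a^\pm$ with $a^+a^-<1$ and a real polynomial $F$ that fits $(1,h,\kappa m,a^+,a^-)$.*

**Proof.** For (a), note that $a^\pm>0$ by (5), and set

$$\zeta=(h/f)^{1/4},\qquad \rho=(a^+a^-)^{1/4}<f,\qquad \nu=\tfrac1\pi\ln(a^+/a^-),\qquad G=\frac{F}{\rho O_\nu}.$$

By (6), $|\rho O_\nu|^2=a^\pm$ on $\mathbb T_\pm$, so $\|G\|_2<1$. Thus $F(0)=\rho G(0)<f$. Also $G(0)>F(0)/f>1-\zeta^4$, and therefore

$$\|G-1\|_2^2=\|G\|_2^2+1-2G(0)<2\zeta^4.$$

Parseval's identity and the Cauchy–Schwarz inequality, applied to the Taylor series of $G-1$, give

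$$|G'(0)|\le\sqrt2\,\zeta^2,\qquad |G(\mathrm i/2)-1|\le\sqrt{8/3}\,\zeta^2\le2\zeta^2.$$

We first locate $\nu$. The third inequality in (5) gives

$$1-\zeta^4<\operatorname{Re}\big(e^{\mathrm i\tau\nu}G(\mathrm i/2)\big)\le\cos\tau\nu+2\zeta^2,$$

so $1-\cos\tau\nu<3\zeta^2$. Since $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, there is an integer $m$ with

$$|\nu-\kappa m|\le\pi\sqrt{3/2}\,\zeta/\tau\le8\zeta.$$

We next compare $\nu$ with $g/f$. Let $t_0=F(0)/f$, so that $\tfrac12\le1-\zeta^4<t_0<1$. Since $F'(0)=\nu F(0)+\rho G'(0)$, the last inequality in (5) gives

$$|g/f-t_0\nu|\le\zeta^4+\sqrt2\,\zeta^2\le3\zeta^2.$$

Dividing by $t_0$ shows that $|g/f-\nu|\le6\zeta^2+2\zeta^4|g|/f$. Adding the bound on $|\nu-\kappa m|$ proves (a).

For (b), take $\nu=\kappa m$, so that $O_\nu(\mathrm i/2)=1$. For $\varrho<1$ close to one, set $a^\pm=\varrho e^{\pm\pi\nu/2}$. Then $a^+a^-<1$, and $\varrho O_\nu$ satisfies (5) by (6). Every quantity in (5) is continuous with respect to $\|\cdot\|_2$, so a sufficiently long Taylor polynomial of $\varrho O_\nu$ also satisfies (5). ∎

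### 3.2 Diophantine Equations

Let $p$ be a nonzero integer polynomial in $N$ variables, of degree at most $D\ge1$. Introduce the real unknowns

$$\xi=\big(f,h,(g_r,a_r^+,a_r^-)_{r=0}^N\big),$$

and abbreviate $R=1+\sum_{r=0}^N(g_r/f)^2$. Consider the inequalities

$$
\begin{gathered}
f>0,\qquad h>0,\qquad a_r^+a_r^-<f^4\ \ (0\le r\le N),\qquad 11f<g_0<12f,\\
|p(g_1/g_0,\dots,g_N/g_0)|<\tfrac12,\qquad \big(28D\|p\|R^{D+1}\big)^4h<f.
\end{gathered} \tag{7}
$$

The index $r=0$ supplies the constant $\kappa$, so that (7) needs only rational coefficients.

**Lemma 3.** *The polynomial $p$ has a zero in $\mathbb Z^N$ if and only if there are $\xi$ satisfying (7) and $F_0,\dots,F_N\in\mathcal R$ such that each $F_r$ fits $(f,h,g_r,a_r^+,a_r^-)$.*

**Proof.** First, suppose $p(m_1,\dots,m_N)=0$. Set $m_0=1$, $f=1$, and $g_r=\kappa m_r$. Choose $h>0$ small enough for the last inequality in (7), and apply Lemma 2(b) for each $r$.

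Conversely, suppose $\xi$ and the $F_r$ are given, and let $\zeta=(h/f)^{1/4}$. The last inequality in (7) implies $h\le f/2$ and $14\zeta R<1$. Since $g_0/f>11$, we have $1+|g_r|/f\le R$ for every $r$. Lemma 2(a) thus gives integers $m_r$ with

$$|g_r/f-\kappa m_r|\le14\zeta R<1.$$

In particular $m_0=1$, and both $|m_r|$ and $|g_r/g_0|$ are at most $R/11$. Moreover,

$$
\Big|\frac{g_r}{g_0}-m_r\Big|=\frac{|(g_r/f-\kappa m_r)-m_r(g_0/f-\kappa)|}{g_0/f}\le14\zeta R^2.
$$

On $[-R,R]^N$, the polynomial $p$ has Lipschitz constant at most $D\|p\|R^{D-1}$ in the maximum norm. Hence

$$|p(m_1,\dots,m_N)|<\tfrac12+14D\|p\|R^{D+1}\zeta<1.$$

Since $p(m_1,\dots,m_N)$ is an integer, it is zero. ∎

We will use two further properties of (7). First, splitting the absolute value and multiplying by powers of $f$ and $g_0$ turns (7) into an equivalent system

$$q_1(\xi)>0,\ \dots,\ q_L(\xi)>0,$$

where the $q_i$ are integer polynomials of degree at most $8D+9$ with no constant term. Second, for $\lambda>0$ let $\xi^\lambda$ be obtained by multiplying $f,h,g_r$ by $\lambda$ and $a_r^\pm$ by $\lambda^2$. If $\xi$ satisfies (7), then so does $\xi^\lambda$.

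## 4 Controller Synthesis

In this section, we turn Lemma 3 into a synthesis problem whose unknowns are the entries of one controller transfer matrix $Q$ over $\mathcal R$. We first express (5) and (7) as norm bounds for finitely many plants. We then combine those plants into one plant of the form (1).

A *test* is a plant

$$
y=bd+Cu,\qquad e=\alpha d+(E+E')u, \tag{8}
$$

with scalar $d$ and two-dimensional $e$. The matrices $b,C$ are constant, $\alpha,E,E'$ have entries in $\mathcal R$, and all coefficients are rational. The splitting $E+E'$ is used only in Section 4.3. With $u=Qy$, the closed loop is

$$T=\alpha+(E+E')(I-QC)^{-1}Qb.$$

We say that $Q$ *passes* the test if $I-QC$ is invertible and $|T|<1$ at every point of $\mathbb T\setminus\{\pm1\}$. A test is *linear* if $C=0$ and $E'=0$, and we specify it by writing the inequality $|\alpha+EQb|<1$. Scalar outputs are padded with a zero.

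The entries of $Q$ are indexed as follows. List the monomials in $\xi$ of degrees $1$ through $8D+9$ as $\mu_1,\dots,\mu_{n-1}$. The columns of $Q$ have indices $0,\dots,n$. Its rows have indices $0,\dots,n,\star$, with one further row for each auxiliary function in Section 4.1.

The entry $Q_{l0}$ represents $\mu_l$, and $Q_{n0}$ represents a tolerance. We write $\hat f,\hat h,\hat g_r,\hat a_r^\pm$ for the entries $Q_{l0}$ that represent monomials of degree one. Their values at $z=0$ form a real vector, denoted $\xi(Q)$.

### 4.1 Tests for the Frequency Band Constraints

For $0\le r\le N$ and $\sigma=\pm$, let $F_r,U_r^\sigma,V_r^\sigma$ be auxiliary functions. Each auxiliary function is the entry in column $0$ of its own row of $Q$. Define

$$c(z)=\frac{z+z^{-1}}2,\qquad \chi(z)=\frac{4z^2}{1+4z^2}.$$

On $\mathbb T$ we have $c=\operatorname{Re}z$ and $\chi=\sum_{j\ge0}(-1/4)^jz^{-2j}$. Thus, for $F\in\mathcal R$,

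$$
\int_{\mathbb T}F=F(0),\qquad \int_{\mathbb T}z^{-1}F=F'(0),\qquad \int_{\mathbb T}\chi F=\operatorname{Re}F(\mathrm i/2). \tag{9}
$$

We impose the linear tests

$$
|1-U_r^\sigma|<1,\qquad |1-V_r^\sigma|<1,\qquad |F_r|^2+|1-U_r^\sigma+\sigma cV_r^\sigma|^2<1. \tag{10}
$$

For each $\ell$ in the list

$$
\hat a_r^\pm-4U_r^\pm,\qquad F_r-\hat f+\hat h,\qquad \chi F_r-\hat f+\hat h,\qquad \hat h\pm(z^{-1}F_r-\hat g_r), \tag{11}
$$

we introduce a further auxiliary function $W_\ell$ and impose

$$
|1-\ell-zW_\ell|<1. \tag{12}
$$

The weights $c$, $z^{-1}$, and $\chi$ have poles in the disk. We therefore multiply the outputs of these tests by

$$\beta(z)=\frac{z(1+4z^2)}{4+z^2}.$$

This makes all weights stable. It does not change the inequalities, because $|\beta|=1$ on $\mathbb T$.

**Lemma 4.**

*(a) If $Q$ passes (10) and (12), then each $F_r$ fits the corresponding components of $\xi(Q)$.*

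*(b) Suppose $F_0,\dots,F_N\in\mathcal R$ fit the corresponding components of a vector $\xi$. Set $\hat f,\hat h,\hat g_r,\hat a_r^\pm$ equal to the constants $\xi^\lambda$. For all sufficiently small $\lambda>0$, the auxiliary functions can be chosen with norm $O(\lambda)$ so that $\|T\|_\infty<1$ in all tests (10) and (12).*

**Proof.** For (a), the inequality $|F|^2+|1-w|^2<1$ implies $|F|^2<2\operatorname{Re}w$. So (10) gives, almost everywhere on $\mathbb T$,

$$
\operatorname{Re}U_r^\sigma>0,\qquad \operatorname{Re}V_r^\sigma>0,\qquad |F_r|^2<2\operatorname{Re}U_r^\sigma-2\sigma c\operatorname{Re}V_r^\sigma. \tag{13}
$$

Since $\sigma c\ge0$ on $\mathbb T_\sigma$, it follows that $\int_{\mathbb T_\sigma}|F_r|^2\le2U_r^\sigma(0)$. Similarly, (12) gives $\operatorname{Re}(\ell+zW_\ell)>0$ almost everywhere, and hence $\int_{\mathbb T}\operatorname{Re}\ell>0$. Evaluating these integrals with (9) for the list (11) gives (5).

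For (b), we first work at $\lambda=1$ and arrange that (13) and $\operatorname{Re}(\ell+zW_\ell)>0$ hold everywhere on $\mathbb T$. Call a function on $\mathbb T$ *even* if it is invariant under $z\mapsto\bar z$. Every continuous real even function is a uniform limit of real parts of real polynomials.

Fix $r$ and $\sigma$. By the first inequality in (5), there is a continuous even function $\varphi>0$ with

$$\varphi>|F_r|^2\ \text{on }\mathbb T_\sigma,\qquad \int_{\mathbb T}\varphi<a_r^\sigma/2.$$

By compactness, there is $\eta>0$ such that $\varphi-|F_r|^2>\eta$ wherever $\sigma c\ge-\eta$. Choose a continuous even function $\psi>0$ with $\psi<\eta$ on $\mathbb T_\sigma$, and with $\psi>\|F_r\|_\infty^2/\eta$ wherever $\sigma c\le-\eta$. Then $\varphi-\sigma c\psi>|F_r|^2$ on all of $\mathbb T$.

Take real polynomials $U_r^\sigma,V_r^\sigma$ whose real parts are sufficiently close to $\varphi/2,\psi/2$. They satisfy (13) everywhere, and $4U_r^\sigma(0)<a_r^\sigma$. Each $\operatorname{Re}\ell$ in (11) is now a continuous even function with positive mean. Choose a real polynomial $W_\ell$ such that $-\operatorname{Re}(zW_\ell)$ approximates $\operatorname{Re}\ell$ minus its mean. Then $\operatorname{Re}(\ell+zW_\ell)>0$ on $\mathbb T$.

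Finally, replace $F_r$ by $\lambda F_r$ and $(U_r^\sigma,V_r^\sigma)$ by $\lambda^2(U_r^\sigma,V_r^\sigma)$, and scale each $W_\ell$ by the same factor as its $\ell$. The last test in (10) becomes

$$1+\lambda^2\big(|F_r|^2-2\operatorname{Re}w\big)+\lambda^4|w|^2<1,\qquad w=U_r^\sigma-\sigma cV_r^\sigma.$$

Every other test has the form $|1-\lambda^jw|<1$, where $j\in\{1,2\}$ and $w$ is a fixed continuous function with positive real part on $\mathbb T$. All of these hold on $\mathbb T$ for small $\lambda$. ∎

### 4.2 Tests for the Polynomial Constraints

The tests above are convex in $Q$. We obtain products of its entries by passing a signal through the controller twice, once through column $0$ and once through row $0$. This requires row $0$ to be an approximate copy of column $0$.

For a linear form $\ell=\mathsf r^\top Qb$ with constant vectors $\mathsf r,b$, the notation $\ell\rhd0$ denotes the linear test $|1-\ell|<1$. If $Q$ passes it, then $\ell(0)>0$. Conversely, it is passed whenever $\ell$ is a constant in $(0,2)$.

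For $1\le j,k\le n$, we impose $|2Q_{j0}|<1$, $|2Q_{jk}|<1$, and

$$
\begin{gathered}
Q_{n0}-Q_{\star0}\rhd0,\qquad Q_{\star0}-Q_{\star k}\rhd0,\qquad Q_{\star k}\pm Q_{jk}\rhd0,\qquad Q_{n0}\pm Q_{00}\rhd0,\\
\big(\mathbf 1_\star\pm(\mathbf 1_0-\mathbf 1_k)\big)^\top Q\,(\mathbf 1_0+\mathbf 1_k)\rhd0.
\end{gathered} \tag{14}
$$

We refer to all of these tests, including the two norm bounds, as (14).

For each monomial $\mu_l$ of degree at least two, fix a factorization $\mu_l=\mu_j\mu_k$ with $\mu_k$ of degree one. For both signs $\sigma$, impose the *product test*

$$
y=\mathbf 1_0d+\mathbf 1_ku_j,\qquad e=d-u_n-\sigma(u_l-u_0). \tag{15}
$$

In the notation of (8), it has $b=\mathbf 1_0$, $C=\mathbf 1_k\mathbf 1_j^\top$, $\alpha=1$, $E=-\mathbf 1_n^\top-\sigma\mathbf 1_l^\top$, and $E'=\sigma\mathbf 1_0^\top$.

Finally, write each polynomial from Section 3.2 as $q_i=\sum_lq_{il}\mu_l$, and impose

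$$
\sum_lq_{il}Q_{l0}-18\|q_i\|Q_{n0}\rhd0. \tag{16}
$$

**Lemma 5.**

*(a) If $Q$ passes (14)–(16), then $\xi(Q)$ satisfies (7).*

*(b) Suppose $\xi$ satisfies (7). For $1\le l<n$ and $1\le j,k\le n$, set*

$$
\begin{gathered}
Q_{l0}=\mu_l(\xi^\lambda),\qquad Q_{n0}=\epsilon,\qquad Q_{0k}=Q_{k0},\\
Q_{00}=Q_{jk}=0,\qquad Q_{\star0}=\epsilon/2,\qquad Q_{\star k}=\epsilon/4.
\end{gathered} \tag{17}
$$

*If $\lambda>0$ and then $\epsilon>0$ are chosen sufficiently small, then $\|T\|_\infty<1$ in all tests (14)–(16).*

**Proof.** For (a), let $x_l=Q_{l0}(0)$ and $\epsilon=Q_{n0}(0)$. At $z=0$, the first line of (14) gives

$$0<Q_{\star k}<Q_{\star0}<\epsilon,\qquad |Q_{jk}|<\epsilon,\qquad |Q_{00}|<\epsilon.$$

The second line gives $|Q_{00}+Q_{0k}-x_k-Q_{kk}|<2\epsilon$, so $|Q_{0k}(0)-x_k|<4\epsilon$.

Now consider a product test. We have $u_j=Hd$, where $H=Q_{j0}/(1-Q_{jk})$. Both $Q_{j0}$ and $Q_{jk}$ have norm at most $1/2$, so $H\in\mathcal R$ and $\|H\|_\infty\le1$. The closed loop is

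$$
T=1-(Q_{n0}+Q_{nk}H)-\sigma\,(Q_{l0}+Q_{lk}H-Q_{00}-Q_{0k}H).
$$

It is analytic in the disk, so $T(0)<1$ for both signs. Hence, at $z=0$,

$$|x_l+Q_{lk}H-Q_{00}-Q_{0k}H|\le2\epsilon.$$

Also $|H-x_j|=|Q_{jk}H|\le\epsilon$ there, which gives $|Q_{0k}H-x_kx_j|\le5\epsilon$. Combining these bounds,

$$|x_l-x_jx_k|\le9\epsilon.$$

We have $|x_k|\le1/2$, and $x_k=\mu_k(\xi(Q))$ when $\mu_k$ has degree one. Induction on the degree therefore gives $|x_l-\mu_l(\xi(Q))|\le18\epsilon$ for all $l<n$. Then (16) implies $q_i(\xi(Q))>0$ for every $i$.

For (b), each product test has $T=1-\epsilon$. The numbers $q_i(\xi^\lambda)$ are positive, so the forms in (16) are positive constants once $\epsilon$ is small. The forms in (14) are positive constants by inspection. All entries in (17) tend to zero with $\lambda$ and $\epsilon$, which gives the remaining upper bounds. ∎

### 4.3 Combining the Tests in One Uncertain Plant

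Number the tests (10), (12), and (14)–(16) by $t=1,\dots,J$. For $\theta\in\mathbb C^J$, define the plant

$$
y=\sum_t\theta_t\,(b_td+C_tu),\qquad e=\sum_t\big(\theta_t^3\alpha_td+\theta_t^2E_tu+\theta_tE_t'u\big). \tag{18}
$$

At $\theta=\mathbf 1_t$, this is test $t$. Let $C(\theta)=\sum_t\theta_tC_t$, and let $T(\theta)$ be the closed loop with $u=Qy$. The next lemma shows that, when $p$ has an integer zero, one controller handles all of the tests and all plants between them.

**Lemma 6.** *Suppose $p$ has an integer zero. Then there are $Q$ over $\mathcal R$ and $\gamma<1$ such that $(QC(\theta))^2=0$ for all $\theta$, and $|T(\theta)|\le\gamma$ on $\mathbb T$ whenever $\sum_t|\theta_t|\le1$.*

**Proof.** Apply Lemmas 3, 4(b), and 5(b), and set all unspecified entries of $Q$ to zero. This gives controllers with $\|Q\|_\infty$ arbitrarily small and $\|T_t\|_\infty<1$ for every test $t$. Because $Q_{00}=0$ and $Q_{jk}=0$ for $1\le j,k\le n$, they satisfy

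$$
C_tQC_{t'}=0,\qquad E_tQC_t=0,\qquad E_t'Qb_t=0 \tag{19}
$$

for all $t,t'$. The first identity gives $(QC(\theta))^2=0$. Therefore

$$
T(\theta)=\sum_t\theta_t^3\alpha_t+\Big(\sum_t(\theta_t^2E_t+\theta_tE_t')\Big)\big(Q+QC(\theta)Q\big)\Big(\sum_t\theta_tb_t\Big).
$$

Expand this expression. By (19), the terms involving only the index $t$ add up to $\theta_t^3T_t$. Each remaining term contains a factor $Q$ and a factor $\theta_t\theta_{t'}$ with $t\ne t'$. Hence there is a constant $K$, depending only on the tests, such that

$$
|T(\theta)|\le\max_t\|T_t\|_\infty\sum_t|\theta_t|^2+K\|Q\|_\infty\sum_{t\ne t'}|\theta_t||\theta_{t'}|
$$

whenever $\|Q\|_\infty\le1$ and all $|\theta_t|\le1$. Choose $Q$ with $K\|Q\|_\infty\le1/2$, and set $\gamma=\max\{1/2,\max_t\|T_t\|_\infty\}$. The right-hand side is then at most $\gamma\big(\sum_t|\theta_t|\big)^2$. ∎

It remains to generate $\theta$ from a single uncertainty. We need polynomials $\theta_t(\delta)$ with rational coefficients, and points $\delta_t$ in the range of $\delta$, such that

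$$
\theta(0)=0,\qquad \theta(\delta_t)=\mathbf 1_t,\qquad \sum_t|\theta_t(\delta)|\le1\ \text{ throughout that range}. \tag{20}
$$

Both constructions use the telescoping identity $\sum_t(1-c_t)\prod_{r>t}c_r=1-\prod_rc_r$.

For the complex disk $|\delta|\le1$, take

$$
\theta_t(\delta)=\delta^{2^{J+1}}\bigg(\frac{1-\delta^{2^t}}2\prod_{r=t+1}^J\frac{1+\delta^{2^r}}2\bigg)^2,\qquad \delta_t=e^{\mathrm i\pi/2^t}. \tag{21}
$$

On the circle, the identity with $c_r=|1+\delta^{2^r}|^2/4$ gives $\sum_t|\theta_t|\le1$. This bound extends to the disk by subharmonicity. Since $\theta_t(\delta_t)=1$, all other components vanish at $\delta_t$. Thus (20) holds.

For the interval $[-1,1]$, write $\delta=\cos\vartheta$ and take

$$
\theta_t(\delta)=\sin^2(2^t\vartheta)\prod_{r=t+1}^J\cos^2(2^r\vartheta),\qquad \delta_t=\cos(\pi/2^{t+1}). \tag{22}
$$

These are integer polynomials in $\delta$ that vanish at $\vartheta=\pi/2$. The rest of (20) follows in the same way, with $c_r=\cos^2(2^r\vartheta)$.

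Let $G_{\mathbb C}$ and $G_{\mathbb R}$ be the plants obtained by substituting (21) and (22), respectively, into (18). Appendix A writes them in the form (1), with rational data and $A_p$ Hurwitz. Both can be computed from $p$.

**Theorem 1.** *The following statements are equivalent.*

1. *The polynomial $p$ has an integer zero.*
2. *Problem A is feasible for $G_{\mathbb C}$.*
3. *Problem B is feasible for $G_{\mathbb C}$.*
4. *Problem C is feasible for $G_{\mathbb R}$.*

*Consequently, Problems A, B, and C are undecidable. They remain undecidable when $A_p$ is Hurwitz, $d$ is scalar, $e$ is two-dimensional, and the other plant dimensions are fixed at suitable constants.*

**Proof.** Suppose $p$ has an integer zero, and take a stable realization of the controller $Q$ from Lemma 6. For constant $\delta$, the matrix $I-QC(\theta(\delta))$ has the stable inverse $I+QC(\theta(\delta))$. Together with (20) and the bound $|T(\theta)|\le\gamma$, this proves statement 4.

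For $G_{\mathbb C}$, the loop is internally stable at $\delta=0$. Fix $z\in\mathbb T$ and a complex number $|\delta|\le1$. With $d=0$, the loop equations give $u=QC(\theta(\delta))u$. Hence $u=0$, and then $w=0$ by the realization in Appendix A. So $I-\delta M_{vw}$ is invertible, and the closed loop has norm at most $\gamma$. Lemma 1(b) gives statement 2. By Lemma 1(a), statement 2 implies statement 3.

Next, suppose a controller with transfer matrix $Q$ solves Problem B for $G_{\mathbb C}$. At $\delta=0$ we have $y=0$, so internal stability forces $Q$ to have entries in $\mathcal R$. Fix a test $t$ and a point $z_0\in\mathbb T\setminus\{\pm1\}$. The number $\delta_t$ is nonreal and has modulus one. It is therefore the value at $z_0$ of an all-pass function $\delta(s)=\pm(a-s)/(a+s)$ with $a>0$. For this $\delta\in\mathcal B$, the plant agrees at $z_0$ with test $t$. Stability and the gain bound imply that $I-Q(z_0)C_t$ is invertible and $|T_t(z_0)|<1$. Thus $Q$ passes every test.

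The same conclusion holds if $Q$ solves Problem C for $G_{\mathbb R}$, by taking $\delta=0$ and $\delta=\delta_t$. In either case, Lemmas 4(a), 5(a), and 3 give an integer zero of $p$. This proves the equivalence.

By Matiyasevich's theorem (Matiyasevich, 1970; Davis, 1973), there are fixed $N$ and $D$ such that no algorithm decides whether an integer polynomial in $N$ variables of degree at most $D$ has an integer zero. The dimensions of our plants depend only on $N$ and $D$, which proves the last assertions. ∎

**Remark 1.** The theorem does not depend on the particular form of (3). Consider any certificate whose existence implies feasibility of Problem B and is implied by feasibility of Problem A. Its existence is also undecidable.

**Remark 2.** The proof also shows that it is undecidable whether one finite-dimensional LTI controller stabilizes every plant in a given finite list, with $\mathcal H_\infty$ norm below one for each. Take the list to be the tests themselves. Any linear test forces the controller to be stable.

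## 5 Consequences

The performance channel can be replaced by a second uncertainty, which gives a pure stabilization problem.

**Corollary 1.** *Consider plants with rational data and uncertainty $\operatorname{diag}(\delta I,\Delta)$, where $\delta\in\mathcal B$ and $\Delta$ is a $1\times2$ matrix over $\mathcal R$ with $\|\Delta\|_\infty\le1$. It is undecidable whether a finite-dimensional LTI controller robustly stabilizes such a plant.*

**Proof.** Set $d=\Delta e$ in $G_{\mathbb C}$, and fix $\delta$. By the small-gain theorem and its converse (Zhou et al., 1996), the loop is well-posed and stable for all such $\Delta$ exactly when it is well-posed and stable for $\Delta=0$ with norm below one from $d$ to $e$. Requiring this for every $\delta\in\mathcal B$ is Problem B. ∎

With a fixed multiplier, an LTI controller of the same order as the scaled plant always suffices for (4) (Gahinet and Apkarian, 1994). No comparable bound survives when the multiplier is free.

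**Corollary 2.** *No computable function of the plant data bounds the least controller order for all feasible instances of Problem A, of Problem B, or of Problem C. The same holds for the least McMillan degree of the multiplier in Problem A.*

**Proof.** The existence of a stable controller of a given order that passes all tests is a first-order sentence over the reals, so it is decidable (Tarski, 1951). By Lemma 1(a) and the proof of Theorem 1, a solution of order $k$ to any of the three problems yields such a controller of order $k$. Any such controller yields an integer zero of $p$. A computable bound on $k$ would therefore decide whether $p$ has an integer zero.

If Problem A is feasible with a multiplier of degree $k$, then (4) is feasible with an LTI controller of order at most $\dim x_p+2k$. So a computable bound on the multiplier degree is also impossible. ∎

**Corollary 3.** *Some algorithm halts exactly on the feasible instances of Problem A. No algorithm halts exactly on the infeasible instances.*

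**Proof.** Inequality (3) is strict, so every feasible instance has a solution with rational matrices, and enumeration finds one. An algorithm that halted exactly on the infeasible instances could be run in parallel with this enumeration, contradicting Theorem 1. ∎

In particular, no computable hierarchy of sound dual LMI conditions can certify infeasibility for every infeasible instance of Problem A.

## 6 Conclusion

We showed that convex synthesis for a fixed multiplier cannot be extended to an exact, terminating search over dynamic multipliers. With one repeated scalar LTI uncertainty and a strict $L_2$ gain bound, the existence of a certified neural network controller is undecidable. So is the existence of any finite-dimensional LTI controller with the same robust performance. The proof encodes integers in the phase of a transfer function and evaluates polynomials by routing signals twice through the controller.

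The constructed plants have large dimensions, and their uncertainty is repeated many times. The proof does not address structures with only non-repeated blocks, or nonlinear controllers that are not required to satisfy a certificate. It also leaves open whether the optimal robust gain in Problem B can be computed to a prescribed tolerance.

## Appendix A. Realization of the Uncertain Plant

After substitution of (21) or (22), the plant (18) is a polynomial in $\delta$ with no constant term:

$$
\begin{bmatrix}e\\ y\end{bmatrix}=\sum_{j=1}^{k}\delta^jG_j\begin{bmatrix}d\\ u\end{bmatrix}.
$$

Each $G_j$ has entries in $\mathcal R$ with rational coefficients, and $k$ can be chosen to depend only on $J$. Partition $v$ and $w$ into $k$ blocks, and set

$$
v_1=\begin{bmatrix}d\\ u\end{bmatrix},\qquad v_{j+1}=w_j\ \ (1\le j<k),\qquad \begin{bmatrix}e\\ y\end{bmatrix}=\sum_{j=1}^kG_jw_j.
$$

With $w=\delta v$, this gives $w_j=\delta^jv_1$, which recovers (18). The LTI part has no feedthrough from $u$ to $y$, as (1) requires.

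Every entry of every $G_j$ is a rational linear combination of the six functions $1,\beta,\beta z,\beta/z,\beta c,\beta\chi$. In the variable $s$, their poles lie in $\{-1,(-3\pm4\mathrm i)/5\}$. Use one fixed minimal rational realization of each of these functions for each entry. The result has the form (1), with rational data and $A_p$ Hurwitz, and its dimensions depend only on $N$ and $D$.
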